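# Regular Cycles in Skew-Symmetric Graphs via Ordinary Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path or cycle in a skew-symmetric digraph is regular if it uses no arc twice and no two symmetric arcs. We give a Las Vegas algorithm that finds a regular cycle or certifies that there is none. With high probability it makes polylogarithmically many ordinary directed searches, each returning a reachability tree in a digraph of nearly linear size. The rest of the computation takes nearly linear work and polylogarithmic depth. For graphs without regular cycles, we solve the regular reachability problem of Goldberg and Karzanov within the same bounds. Consequently, given a perfect matching in an arbitrary graph with n nodes and m edges, one can find a second perfect matching or prove uniqueness with Õ(m) work and n^{1/2+o(1)} depth, with high probability.

## 1. Introduction

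A digraph is *skew-symmetric* if its nodes and its arcs are grouped into pairs of mates, written x and x′, so that the mate of an arc from x to y goes from y′ to x′. A walk is a *regular path* (*r-path*) if it repeats no arc and contains no arc together with its mate. A nonempty closed walk of this kind is an *r-cycle*. A graph without r-cycles is called *weakly acyclic*; it may still be strongly connected. The *r-cycle problem* (RCP) asks for an r-cycle or a proof of weak acyclicity. The *r-reachability problem* (RRP) asks for an r-path between two given nodes or a proof that none exists. These are the skew-symmetric forms of the alternating cycle and alternating path problems for nonbipartite matchings.

Goldberg and Karzanov [11] observed that regular path problems contain the ordinary ones, and they solved the RRP in linear time. The RCP is also solvable in linear time, by work of Gabow, Kaplan and Tarjan [10] and Babenko [2]. However, these algorithms are not reductions to the ordinary problems, and they do not benefit from progress on them. In particular, ordinary reachability now has parallel algorithms with nearly linear work and sublinear depth [9, 12], while the algorithms of [2, 10] rely on a depth-first search that shrinks blossoms one after another. Algebraic matching algorithms [15] give polylogarithmic depth, but they invert n × n matrices. To our knowledge, no algorithm for the RCP had both nearly linear work and polynomially sublinear depth.

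This paper reduces the RCP to ordinary reachability. A *search* takes a digraph and a source, and returns a tree spanning the nodes reachable from the source. Call a computation on a graph with n nodes and m edges *cheap* if it consists of

- Õ(1) searches in digraphs with Õ(n) nodes and Õ(m) arcs, and
- Õ(m) further work in Õ(1) depth on a PRAM.

Here Õ hides polylogarithmic factors, which we do not optimize. "With high probability" means with probability at least 1 − n^{−c}, for any prescribed constant c.

We work with the node-regular form of the problems, to which the arc-regular form reduces with linear growth in size. Our main result, Theorem 4.7, is a Las Vegas algorithm for the RCP that is cheap with high probability. Its certificate of weak acyclicity is a sequence of O(log n) barriers. Given this certificate, the RRP is cheap and deterministic, in the graph and in each of its symmetric subgraphs (Theorems 3.3 and 3.4). We do not obtain such a reduction for the RRP in graphs that have r-cycles.

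Together with parallel breadth-first search [5, 17], the reduction tests the uniqueness of a given perfect matching with Õ(m) work and n^{1/2+o(1)} depth. Further improvements for ordinary digraphs, such as those of [1] for non-sparse graphs, can be substituted directly.

The main difficulty is circular: constructing a certificate requires regular reachability, and we compute regular reachability from a certificate. We start with a trivial subgraph and, in each of O(log n) phases, restore half of the missing edges in expectation. The certificate of one phase supports the searches of the next.

Several ingredients are borrowed. Barriers and buds come from [7, 11], and acyclic barriers from Babenko [2]. Random pivots and their halving analysis follow parallel algorithms for ordinary digraphs [6, 9, 18]. Batches of doubling size are used as in [4], and random radii as in [3]. Overlapping searches are separated by a standard group test [8].

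Section 2 treats barriers. Section 3 solves the RRP from a certificate, and Section 4 constructs the certificate. Section 5 gives the consequences for matchings.

We freely use parallel sorting, pointer jumping and undirected connectivity. Searches in disjoint digraphs can be combined by adding a common source. Thus cheap computations on instances with Õ(n) nodes and Õ(m) edges in total can be run side by side as one cheap computation.

## 2. Barriers and Buds

**2.1. Matched Graphs.** A *matched graph* is a simple undirected graph H = (V, E) with a perfect matching M. The mate x′ of a node x is its partner in M. For Z ⊆ V, let Z′ be the set of mates of nodes of Z, and let [Z] = Z ∪ Z′. We call [x] = {x, x′} a *pair*. A *subgraph* is always obtained by deleting pairs and edges outside M.

Write x → y if x′y ∈ E − M. Since x → y is equivalent to y′ → x′, these arcs form a skew-symmetric digraph. The *mirror* of a walk x₀, …, x_k is the walk x_k′, …, x₀′. From now on, a walk is an r-path if its nodes lie in distinct pairs. It is an r-cycle if, in addition, x_k → x₀. The r-cycles correspond to the M-alternating cycles of H. For S ⊆ V, let R_H(S), or R(S), be the set of nodes reachable from S by r-paths.

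An arbitrary skew-symmetric graph G is converted into a matched graph Ĝ as follows (compare [2]). The nodes of Ĝ are the arcs of G, with the same mates, and two copies (x, 1), (x, 2) of each node x, with (x, i)′ = (x′, i). For each arc e of G with head y, join e′ to both copies of y. The arcs of Ĝ are then (x, i) → e and e → (y, i), for e = (x, y).

An r-path or r-cycle of Ĝ projects to one of G. Conversely, an r-path or r-cycle of G can be shortened until it repeats no node. It then lifts to Ĝ if x and x′ receive different indices. So it suffices to consider matched graphs.

**2.2. Barriers.** A set A ⊆ V is a *barrier* if A ∩ A′ = ∅ and no component of H − A contains two nodes of A′. For a ∈ A, let C_a be the component containing a′.

**Lemma 2.1.** *An r-path that starts in a barrier A avoids A′. After it passes through a ∈ A, its nodes and their mates lie in C_a until it next meets A.*

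*Proof.* Let x_i = a, and suppose that x_{i+1}, …, x_{j−1} are outside [A]. Then x_i′, x_{i+1}, x_{i+1}′, …, x_{j−1}′ is an undirected path in C_a. If x_j were in A′, it would also lie in C_a and hence equal a′. This contradicts regularity. ∎

The next statement is the Gallai–Edmonds theorem [14, Theorem 3.2.1] applied to H − s. It describes the analogue of the canonical barrier of [11].

**Theorem 2.2.** *Let Z = R(s). Then A = Z − Z′ is a barrier containing s, and Z′ is the union of the components C_a, a ∈ A. Each C_a is factor-critical. Every x with x′ ∈ C_a is reachable from a by an r-path inside C_a ∪ {a}.*

We call A the *canonical barrier* of s, and the sets C_a − a′ the *buds* of s. The buds partition Z ∩ Z′.

A union of pairs U is *convex* if every r-path with both ends in U lies in U.

**Lemma 2.3.**

(i) *If x ∈ R(S), x → y and y′ ∉ R(S), then y ∈ R(S).*

(ii) *The set V − [R(S)] is convex.*

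*Proof.* (i) An r-path to x either contains y or can be extended by y.

(ii) Intersections of convex sets are convex, so we may take S = {s}. Let Z and A be as in Theorem 2.2. Suppose that an r-path enters [Z] by an arc x → y and later leaves it by an arc u → v. Applying (i) to y′ → x′ shows that y′ ∉ Z, so y ∈ A. By Lemma 2.1, u ∉ A′, so u ∈ Z. Now (i) gives v ∈ Z, a contradiction. ∎

The following lemma will make random pivots effective.

**Lemma 2.4.** *Let H be weakly acyclic. Let B₁ be a bud of y in one subgraph of H, and B₂ a bud of z in another. If B₁ ∩ B₂ ≠ ∅, then z ∉ B₁ or y ∉ B₂.*

*Proof.* Suppose that z ∈ B₁ and y ∈ B₂. Let C_i = B_i ∪ {a_i′} be the corresponding factor-critical sets. The graph J₀ = H[C₁] ∪ H[C₂] is connected. It has no bridge, since factor-critical graphs have none.

An r-path from y to a₁ gives an undirected path P₁ = y, y′, …, a₁, a₁′ with both ends in J₀. Define P₂ in the same way for z. Then J = J₀ ∪ P₁ ∪ P₂ has no bridge, and M restricts to a perfect matching of J. By Kotzig's theorem [13], a unique perfect matching of a nonempty graph contains a bridge. Thus J has another perfect matching, and H has an alternating cycle. ∎

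**2.3. Completing a Search.** Once one node of every pair has been reached, the remaining reachable nodes can be found quickly. This does not require weak acyclicity.

**Lemma 2.5.** *Suppose we are given Z₀ with s ∈ Z₀ ⊆ R(s) and [Z₀] = V, and every node of Z₀ is reachable from s by a walk inside Z₀. Then computing R(s) is cheap.*

*Proof.* Search the digraph induced by Z₀ from s. In each pair, choose a node of Z₀ of least depth in the search tree. Unless the pair is [s], let its parent be the pair containing the tree parent of the chosen node. This defines a tree T on the pairs, rooted at [s].

We enlarge a set Z, initially Z₀. A pair is *marked* if both its nodes are in Z. The edges of T from marked pairs to their parents divide T into subtrees, called *blocks*. An edge x′y′ ∈ E − M is *live* if x, y ∈ Z. To *fire* a live edge is to mark every pair on the T-path between [x] and [y], except the topmost one. A firing changes Z precisely when [x] and [y] are in different blocks.

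First we show that firing preserves Z ⊆ R(s). Let A be the canonical barrier of s. Let v be the chosen node of a pair in a bud C_a − a′, and let u be its tree parent. The node u′ is adjacent to v and is not in A, so u′ ∈ C_a. Hence the pairs in C_a ∪ {a} form a subtree of T with top [a]. Both ends of a live edge are outside A, so they lie in one C_a. Firing this edge therefore marks only pairs of the bud C_a − a′.

Next suppose that no firing changes Z, and put A* = Z − Z′. Each block has exactly one unmarked pair, so it contains exactly one node of A*. An edge of H − A* is either live or belongs to M, so its ends lie in one block. Thus A* is a barrier containing s. Lemma 2.1 gives R(s) ⊆ V − (A*)′ = Z.

We perform the firings in rounds. Call x′y′ *armed* if at least one of x, y is in Z when the round begins. During the round, fire armed live edges until none changes Z.

A round takes one search, starting from the current Z. For an armed edge with y ∈ Z, introduce arcs from x to all nodes that its firing would add. To keep this digraph small, use an auxiliary node for each upward path of 2^i pairs in T, with arcs to its two halves (or, for i = 0, to the two nodes of the pair). There are O(n log n) auxiliary nodes, and each armed edge then needs O(1) arcs. If a round changes nothing, no firing can change Z, and we stop.

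It remains to bound the number of rounds. Call a block *new* at the end of a round if it contains a pair marked in that round. Consider a new block of round r ≥ 2, and the first firing inside it that changed Z during this round. Its edge x′y′ was already live at the end of round r − 1, and [x] and [y] were then in different blocks. So this edge was not armed in round r − 1. Both x and y therefore entered Z in that round.

Thus every new block of round r contains two new blocks of round r − 1. It has at least 2^{r−1} pairs, and there are O(log n) rounds. ∎

## 3. The R-Reachability Problem in Weakly Acyclic Graphs

**3.1. Hierarchies.** For a barrier A, let Γ(A) be the digraph on A that has an arc from a to b whenever an edge outside M joins C_a to b. The barrier is *acyclic* if Γ(A) has no cycle or loop. By Lemma 2.1, consecutive A-nodes of an r-path are joined by an arc of Γ(A).

A *hierarchy of depth d* is a sequence A₁, …, A_d such that the sets [A_i] partition V, and each A_i is an acyclic barrier of

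H_i = H − [A₁ ∪ … ∪ A_{i−1}].

Empty sets A_i are allowed. A hierarchy of H restricts to a hierarchy of any subgraph.

**Lemma 3.1.** *A graph with a hierarchy is weakly acyclic.*

*Proof.* Given an r-cycle, take the least i for which it meets [A_i]. Passing to the mirror if necessary, we may assume that it meets A_i. Its successive A_i-nodes form a cycle or loop of Γ(A_i). ∎

For the rest of this section, we are given a hierarchy of depth O(log n), and A = A₁. A *stretch* of a walk is a maximal nonempty subwalk inside H₂.

**Lemma 3.2.** *Suppose that every stretch of a walk is regular, and that the walk visits each pair in [A] at most once. Then its stretches lie in distinct components of H₂. In particular, the walk is an r-path.*

*Proof.* Otherwise choose two stretches in one component, as close together as possible. The subwalk Q strictly between them is regular, and its first and last nodes u, v lie in [A]. Let C be the component of H − A containing the two stretches.

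Either u ∈ A, or u = a′ and C = C_a. Likewise, either v ∈ A′, or v = a and C = C_a.

If u ∈ A, then v ∉ A′ by Lemma 2.1, so v = a. Now Γ(A) has an arc from a to u, and Q gives a path from u to a. This contradicts acyclicity. The case v ∈ A′ is the mirror of this one. In the remaining case u = a′ and v = a, contrary to the regularity of Q. ∎

For a ∈ A, let N_a be the set of nodes y of H₂ with a → y, and put

W_a = {a} ∪ R_{H₂}(N_a).

For a, b ∈ A, write a ⇒ b if some node of W_a has an arc to b. This relation is a subgraph of Γ(A), so it is acyclic.

By Lemma 2.1 and symmetry, every r-path has the following form. Its A′-nodes precede its A-nodes. Consecutive A-nodes a, b satisfy a ⇒ b, and so do consecutive A′-nodes b′, a′. The portion starting at its last A-node a lies in W_a.

Form H⁺ by adding the edge a′b whenever a ⇒ b, unless it is already present. Call all these edges *shortcuts*. The given hierarchy is also a hierarchy of H⁺. Each new shortcut on an r-path can be replaced by a stretch, so Lemma 3.2 gives

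R_{H⁺}(S) = R_H(S) for all S ⊆ V.  (3.1)

**3.2. Computing the Reachable Set.**

**Theorem 3.3.** *Given a hierarchy of depth O(log n) and a set S ⊆ V, one can compute R(S) by a cheap deterministic algorithm.*

*Proof.* Assume for now that the sets W_a are known at every level. We use one recursive call.

*Step 1.* Find the set B of nodes a ∈ A that have a ⇒-path, possibly trivial, to a node b with W_b ∩ S′ ≠ ∅. By the form of r-paths and Lemma 3.2, these are exactly the nodes of A with an r-path to S′. Taking mirrors, we obtain R(S) ∩ A′ = B′. Note that B is closed under ⇒-predecessors.

*Step 2.* Let S₂ consist of the nodes of H₂ that belong to S or have an arc from B′. Recursively compute

Z₁ = B′ ∪ R_{H₂}(S₂).

An r-path ending in A′ avoids A. Together with Lemma 3.2, this shows that Z₁ is exactly the set reachable from S by r-paths avoiding A. All nodes of such paths lie in Z₁.

*Step 3.* Add a new pair [r] to H⁺, with edges r′x for x ∈ S. In the subgraph induced by [Z₁ ∪ {r}], the set Z₁ ∪ {r} satisfies the hypotheses of Lemma 2.5. Compute the set Z₂ reachable from r by r-paths in this subgraph.

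By (3.1), Z₂ − r ⊆ R(S). Moreover, Z₂ contains R(S) ∩ B. Indeed, an r-path to a node of B stays in Z₁ until it meets A. All its A-nodes belong to B, and consecutive ones can be joined by shortcuts.

*Step 4.* Find the set L of nodes of A − B reachable from Z₂, in H⁺ with [r] added, by walks whose later nodes all lie in A − B. Their mates are not in R(S), so Lemma 2.3(i) and (3.1) give L ⊆ R(S).

Conversely, take an r-path to a node of A − B and join its consecutive A-nodes by shortcuts. It runs through Z₁, then through R(S) ∩ B, and then through A − B. Hence

R(S) ∩ A = (Z₂ ∩ B) ∪ L.

Finally, R(S) is the union of Z₁ and the sets W_a for a ∈ R(S) ∩ A. One inclusion follows from the form of r-paths, and the other from Lemma 3.2.

Apart from the recursive call, each step is cheap. It remains to find the sets W_a, which we do from the last level to the first. At a given level the sets W_a − a lie in distinct components C_a. They are therefore all obtained from one reachability computation at the next level, with source set ⋃N_a. ∎

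**3.3. Extracting the Path.**

**Theorem 3.4.** *Given a hierarchy of depth O(log n), a set S and a node y ∈ R(S), one can find an r-path from S to y by a cheap deterministic algorithm.*

*Proof.* By repeatedly halving S and applying Theorem 3.3, find x ∈ S with y ∈ R(x).

Call an edge of H⁺ *special* if it has an end in [A] and is neither a shortcut nor in M. Join the consecutive A-nodes of an r-path by shortcuts, and do the same for its A′-nodes. The resulting path uses at most four special edges.

While more than four special edges remain, divide them into five nearly equal groups. Delete a group whose removal leaves y reachable from x by an r-path. Such a group exists by the preceding observation, and Theorem 3.3 finds it. After O(log n) repetitions, at most four special edges remain.

Some r-path from x to y now consists of the following parts, any of which may be absent:

1. a stretch;
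2. nodes b′, …, a′ of A′ joined by shortcuts;
3. a stretch;
4. nodes c, …, e of A joined by shortcuts;
5. a stretch.

The ends of these parts are x, y, ends of special edges, or their mates. So there are O(1) choices for them, and we try each. Theorem 3.3, applied to H₂, tests whether the stretches exist.

If only one of parts 2 and 4 is present, find it by a search in the digraph of ⇒. If both are present, use two flow augmentations to look for node-disjoint ⇒-paths from {a, c} to {b, e}. These paths may join a to e and c to b. In that case, replace the portion from a′ to c by its mirror, which runs from c′ to a.

For a successful choice, it remains to construct the stretches, including those that replace new shortcuts. By Lemma 3.2 they lie in distinct components of H₂, and any choice of them completes an r-path. We construct them recursively, side by side. The recursion has O(log n) levels. ∎

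If y ∉ R(x), the canonical barrier of x certifies this and is read off from R(x). Thus a hierarchy of depth O(log n) yields a complete solution of the RRP.

## 4. The R-Cycle Problem

Until Section 4.5 we assume that H is weakly acyclic, and we construct a hierarchy for it.

**4.1. Balls.** Fix F ⊆ E − M and a subgraph K of H. For a node y of K, put F₀(y) = ∅. For t ≥ 0 define

Z_t(y) = the set reachable from y by r-paths in (K − F) + F_t(y),

F_{t+1}(y) = the set of edges of K in F that have an end in Z_t(y)′.

The *ball of radius t* is X_t(y) = [Z_t(y)]. Its *boundary* is ∂_t(y) = F_{t+1}(y) − F_t(y).

**Lemma 4.1.**

(i) *Balls can only shrink when t is decreased or K is replaced by a subgraph.*

(ii) *For fixed y and K, an edge belongs to ∂_t(y) for at most one t, and it then has an end in X_t(y).*

(iii) *Z_t(y) is the set reachable from y by r-paths in K − ∂_t(y).*

*Proof.* By induction, F_t(y) and Z_t(y) are monotone in both t and K. This gives (i) and (ii).

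For (iii), suppose that an r-path from y in K uses an edge of F − F_t(y). Let x → w be the first such step. Then x ∈ Z_t(y), so the edge x′w belongs to ∂_t(y). ∎

**4.2. High-Level Algorithm Description.** The algorithm maintains a set F and a hierarchy of H − F. Initially F = E − M, and one node from each pair forms a hierarchy of depth one. Each *phase* produces a set F⁺ ⊆ F and a new hierarchy for H − F⁺. We stop when F is empty.

Let λ = ⌈log₂ n⌉. A phase has d = Θ(log n) *levels*, and each level has λ + 1 *batches*. Number the batches of the phase consecutively from 1 to N = d(λ + 1). Put

T_k = (N − k + 1)ρ, where ρ = Θ(log³ n).

The constants in d and ρ are taken sufficiently large, in that order.

At the start of a phase, H₁ = H and F⁺ = ∅. Level i starts with K = H_i. Its batch b, for b = 0, …, λ, proceeds as follows, where k is the number of this batch in the phase.

(1) Choose a radius t uniformly from {T_k − ρ + 1, …, T_k}.

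(2) Independently, make each node of K a *source* with probability p_b = min(1, 2^b/n). Order the sources uniformly at random.

(3) For every source y, compute Z_t(y) and ∂_t(y) in the same graph K.

(4) For each node lying in one of these balls, let its *owner* be the first source whose ball contains it.

(5) Add all the boundaries to F⁺. Delete these edges and all the balls from K.

Radii decrease from one batch to the next. Since p_λ = 1, every node of H_i receives an owner, and mates receive the same owner. At the end of the level, put

A_i = {v : v ∈ Z_t(y) − Z_t(y)′, where y is the owner of v},

using the graph and radius of the batch of y. Finally, let H_{i+1} = H_i − F⁺ − [A_i].

**4.3. Correctness.** By Lemma 4.1(iii), Theorem 2.2 applies to each source y in the graph K − ∂_t(y) of its batch. Write A(y) for the resulting canonical barrier and C_a(y) for its factor-critical components. The buds of y are understood in this graph.

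**Lemma 4.2.** *At the end of level i, the set A_i is an acyclic barrier of H_i − F⁺. The component of H_{i+1} containing a node v lies in a bud of the owner of v.*

*Proof.* Order the sources of the level by batch, and within each batch as in step (2). Let v ∉ A_i have owner y. Then v ∈ C_a(y) for some a ∈ A(y).

Consider an edge vw of H_i − F⁺. Either w was deleted in an earlier batch, or w ∈ C_a(y) ∪ A(y). In both cases the owner of w is no later than y. If also w ∉ A_i, the same argument with v and w interchanged shows that the owners are equal, and then w ∈ C_a(y).

Thus each component of H_i − F⁺ − A_i has a single owner y and lies in a single C_a(y). The only node of A_i′ it can contain is a′. Also A_i ∩ A_i′ = ∅, since mates have the same owner. So A_i is a barrier. If a′ is owned by y, it belongs to A_i′ and is deleted. This gives the second assertion.

Along an arc of Γ(A_i), the owner cannot become later. All nodes of a simple cycle or loop of Γ(A_i) would therefore have one owner y. For each of its arcs, from a to b, Theorem 2.2 gives an r-path inside C_a(y) ∪ {a} from a to a node with an arc to b. These sets are disjoint, so the paths would form an r-cycle of H. ∎

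**Lemma 4.3.** *With high probability, H_{d+1} is empty.*

*Proof.* For a node v of H_i, let μ_i(v) count the nodes whose ball in H_i contains v, at the largest radius available in level i. For i = d + 1, use radius zero. Put μ_i(v) = 0 if v is not in H_i. We show that

E μ_{i+1}(v) ≤ ½ E μ_i(v).  (4.1)

Condition on the history before a batch of level i, on its radius t, and on the event that v receives its owner in this batch. Let Y be the set of all nodes y of the current graph K with v ∈ X_t(y). By Lemma 4.1(i), |Y| ≤ μ_i(v). By symmetry, the owner of v is uniformly distributed over Y.

For y, z ∈ Y, write y ≻ z if one bud of y in K − ∂_t(y) contains both v and z. No node lies in one of its own buds. By Lemma 2.4, y ≻ z and z ≻ y cannot both hold. So the average out-degree of this relation is less than |Y|/2.

Let y be the owner of v, and let z be counted by μ_{i+1}(v). Then z and v lie in one component of H_{i+1}. By Lemma 4.2, this component lies in a bud of y. In particular it is a subgraph of K, so z ∈ Y by Lemma 4.1(i). Hence y ≻ z. This proves (4.1).

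A node of H_{d+1} lies in its own ball. The probability that H_{d+1} is nonempty is therefore at most n²2^{−d}. ∎

By Lemmas 4.2 and 4.3, with high probability A₁, …, A_d is a hierarchy of H − F⁺ at the end of the phase.

The *load* of a node in batch number k is the number of sources whose ball of radius T_k contains it.

**Lemma 4.4.** *With high probability, all loads in a phase are O(log n). Also, E|F⁺| ≤ |F|/2.*

*Proof.* Given the earlier batches, the load of v is a sum of independent indicators. For b = 0 its mean is at most one.

Let b ≥ 1, and let c be a large constant. Suppose that in the preceding batch more than (c ln n)/p_{b−1} nodes had v in their ball of the chosen radius. Then v survived that batch with probability at most n^{−c}. Otherwise, by Lemma 4.1(i), at most this many nodes can contribute to its present load, whose mean is then at most 2c ln n. A Chernoff bound and a union bound give the first assertion. The same argument shows that each load has expectation O(log n).

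Now fix the sources of a batch and an edge of F. By Lemma 4.1(ii), the number of radii for which step (5) adds this edge to F⁺ is at most the sum of the loads of its ends. The radius is independent of the sources. So the edge enters F⁺ during the phase with probability O(N log n/ρ), which is at most ½ by the choice of ρ. ∎

It follows that F is empty after O(log n) phases, with high probability.

**4.4. Efficient Implementation.** Only step (3) needs explanation. The hierarchy from the previous phase restricts to K − F, so Theorem 3.3 is available in this graph. We first show how to compute one ball.

**Lemma 4.5.** *Given Z_t(y), one can compute Z_{t+1}(y) in O(log n) iterations. Each iteration applies Lemma 2.5 to a subgraph on nodes of X_{t+1}(y), and computes one set R_{K−F}(S) contained in X_{t+1}(y).*

*Proof.* Let K* = (K − F) + F_{t+1}(y). Start with X = X_t(y), and write U = V(K) − X. Repeat the following steps.

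(a) Compute Z = R_{K*[X]}(y).

(b) Let S be the set of nodes of U that have an arc of K* from Z.

(c) Compute W = R_{K*[U]}(S), and replace X by X ∪ [W].

In the first iteration, Z_t(y) satisfies the hypotheses of Lemma 2.5. An r-path inside X, followed by an arc and an r-path inside U, is regular. So Z ∪ W satisfies these hypotheses in the next iteration, and X remains inside X_{t+1}(y).

Every edge of F_{t+1}(y) has an end in X_t(y), so K*[U] = (K − F)[U]. By Lemma 2.3(ii), U is initially convex in K − F. By the same lemma, each new U is convex in the graph induced by the preceding U. Therefore U is always convex in K − F, and

W = R_{K−F}(S) ∩ U.

This implements step (c). It also shows that R_{K−F}(S) ⊆ X ∪ W ⊆ X_{t+1}(y).

To bound the number of iterations, fix an r-path P from y in K*. A *gap* is a maximal subpath of P in U. Call it *open* if S contains its first node or the mate of its last node. Step (c) absorbs every open gap into X. By convexity, what remains of any other gap is at most one gap.

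The first gap is open. We claim that at least one of any two consecutive gaps is open. Let u and v be the first and last nodes of the portion of P between them. If u′ ∈ Z, the earlier gap is open. Otherwise u belongs to the canonical barrier Z − Z′ of K*[X]. Lemma 2.1 then gives v ∈ Z, so the later gap is open.

Each iteration therefore at least halves the number of gaps. After λ + 1 iterations every such P lies in X, and one more application of (a) yields Z_{t+1}(y). ∎

We run this procedure for all sources of a batch side by side. By Lemma 4.4, their balls and the incident edges have O(n log n) nodes and O(m log n) edges in total, counted with multiplicity. Steps (a) and (b) are therefore cheap. Step (c) asks for many reachable sets in the common graph K − F. We separate them by group testing.

**Lemma 4.6.** *Suppose that a graph has a given hierarchy of depth O(log n). Let S₁, …, S_q be sets of nodes, q ≤ n, such that every node lies in at most κ = O(log n) of the sets R(S_j). Then computing all these sets is cheap.*

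*Proof.* Consider each of the first κλ primes, each residue class of indices modulo that prime, each binary digit position, and each value 0 or 1. Apply Theorem 3.3 to the union of the sets S_j whose indices are in this class and have this value in this position. There are Õ(1) such computations. Each returns the union of the corresponding sets R(S_j).

Fix a node v and a residue class. Exactly one index j of the class has v ∈ R(S_j) if and only if, in every digit position, exactly one of the two answers contains v. In that case the answers spell out j.

If v ∈ R(S_j), the product of the absolute differences between j and the other indices for v is less than n^κ. It has fewer than κλ distinct prime factors. Some prime on our list therefore separates j from all these indices, and j is recovered. ∎

All radii are O(log⁵ n), and there are O(log³ n) batches over all phases. Thus, with high probability, the construction is cheap and produces a hierarchy of H.

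**4.5. Extracting the Cycle.** We now drop the assumption of weak acyclicity.

**Theorem 4.7.** *There is a Las Vegas algorithm that, given a matched graph, returns either an r-cycle or a hierarchy of depth O(log n). With high probability the computation is cheap.*

*Proof.* A *trial* runs the construction above, stops it if it exceeds the established resource bounds, and checks its output. Barriers are checked by undirected connectivity. To check that each Γ(A_i) is acyclic, we compute a topological order and verify it. Schudy's algorithm [18] finds such an order in an acyclic digraph with O(log² n) reachability computations, with high probability.

A trial is cheap. It succeeds with high probability on a weakly acyclic graph. By Lemma 3.1, it never succeeds on any other graph.

If a trial on H succeeds, return its hierarchy. Otherwise order the edges of E − M, and let H(j) consist of M and the first j of these edges. The graph H(0) has a trivial hierarchy. Binary search with O(log n) trials finds j such that we have a hierarchy of H(j − 1) and the trial on H(j) failed.

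With high probability H(j) has an r-cycle. Such a cycle must use the j-th edge uv, so H(j − 1) has an r-path from v to u′. Theorems 3.3 and 3.4 find this path, and the arc u′ → v closes it. If there is no such path, start again. ∎

**Corollary 4.8.** *Let G be a skew-symmetric graph with m arcs and no isolated nodes. With high probability, the RCP for G is solved with Õ(1) searches in digraphs of size Õ(m), and Õ(m) further work in Õ(1) depth. If G is weakly acyclic, the same holds for the RRP.*

*Proof.* Apply Theorems 4.7, 3.3 and 3.4 to Ĝ, which has O(m) nodes and edges. ∎

## 5. Relationship to Matching Theory

A breadth-first search tree of a digraph with n nodes and m arcs can be found with Õ(m) work and n^{1/2+o(1)} depth, with high probability [5, 17]. Whether a tree spans the reachable set is easily verified, so using these algorithms introduces no errors.

A perfect matching is unique precisely when it has no alternating cycle. Theorem 4.7 therefore gives the following result.

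**Theorem 5.1.** *Given a graph with n nodes and m edges, together with a perfect matching, a Las Vegas algorithm finds a second perfect matching or certifies that there is none. With high probability it uses Õ(m) work and n^{1/2+o(1)} depth.*

A matching is *uniquely restricted* if it is the only perfect matching of the subgraph induced by the nodes it covers.

**Corollary 5.2.** *In a graph without isolated nodes, one can test within the same bounds whether a given matching is uniquely restricted. If it is, one can also find an augmenting path or conclude that the matching is maximum.*

*Proof.* Apply Theorem 4.7 to the subgraph H induced by the covered nodes, and suppose that it returns a hierarchy. An edge between two exposed nodes is an augmenting path. If there is no such edge, number the exposed nodes in binary.

For each digit position, let S be the set of neighbors of the exposed nodes with digit 0. Test whether R_H(S) contains a node x such that x′ is adjacent to an exposed node with digit 1. If so, Theorem 3.4 supplies an augmenting path. The ends of any augmenting path differ in some position, so one of the tests succeeds whenever such a path exists. ∎

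The result also applies to prescribed degrees. Let J be a spanning subgraph of an undirected graph with m edges. As in [11, Section 5], take mates v⁺, v⁻ for each node v. An edge uv outside J gives arcs (u⁺, v⁻) and (v⁺, u⁻). An edge of J gives arcs (u⁻, v⁺) and (v⁻, u⁺). The r-cycles correspond to the closed trails that alternate with respect to J. By Corollary 4.8, one can find another subgraph with the degrees of J, or certify that none exists, with Õ(m) work and m^{1/2+o(1)} depth, with high probability.

Other problems that reduce to the uniqueness of a given perfect matching, including the correctness of proof nets with the Mix rule, are discussed by Nguyễn [16].

## 6. Concluding Remarks

An acyclic digraph together with a reversed copy is weakly acyclic. Adding an arc from t to s, and its mate, creates an r-cycle exactly when t is reachable from s. So the problems solved here contain reachability in ordinary acyclic digraphs, and any better parallel bound for them would also apply to that problem.

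The main question left open is whether the RRP has a cheap algorithm in every skew-symmetric graph. Lemma 2.5 and the halving argument of Lemma 4.5 hold without weak acyclicity. We use that assumption in Lemma 2.4, which makes the pivots effective, and to obtain acyclic barriers, which allow Theorem 3.3 to make only one recursive call per level.

It would also be interesting to remove the randomization, and to reduce the shortest r-path problem in weakly acyclic graphs to ordinary shortest paths.
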